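# Coordinate descent at singular minimizers

Claude

*Autonomous unpublished manuscript*

The local convergence theorem for grouped coordinate descent is extended to minimizers with a singular Hessian. Block minimizers are assumed to be unique and to stay near the given minimizer, and the limit may be any nearby critical point. A Hessian guarantees local convergence for all $C^2$ objectives if and only if its kernel has dimension at most one, or there are two blocks and one of them is scalar. When the diagonal blocks of the Hessian are positive definite, we also determine, for every $r\ge2$, exactly which Taylor polynomials of order $r$ guarantee local convergence for all $C^r$ objectives. Neither convexity nor a Łojasiewicz inequality is assumed.

KEY WORDS: Coordinate descent, Alternating minimization, Local convergence, Singular Hessian, Sufficiency of jets.

## 1. Introduction

This paper addresses two questions about the local convergence theorem of Bezdek, Hathaway, Howard and Wilson (1986, Theorem 3.3). Which Hessians can replace the positive definite one assumed there? And when the Hessian does not suffice, which higher derivatives do? We first describe the method.

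Write $x=(x_1,\dots,x_p)\in R^{n_1}\times\dots\times R^{n_p}=R^N$ with $p\ge2$, and let $F$ be a real function on $X=X_1\times\dots\times X_p$. Let $T_i$ replace the block $x_i$ by the minimizer of $F$ over $X_i$, the other blocks being fixed. Grouped coordinate descent (GCD) is the iteration

$$x^{k+1}=Tx^k,\qquad T=T_p\circ\dots\circ T_1. \tag{1.1}$$

Throughout, $x^*$ is a local minimizer interior to $X$, the function $F$ is $C^2$ near $x^*$, and we assume:

**(U)** For $x$ near $x^*$, each $T_ix$ exists and is unique, and $T_ix\to x^*$ as $x\to x^*$.

The second clause prevents a jump to a distant block minimizer, and it is implicit in the 1986 theorem. If the diagonal blocks of $\nabla^2F(x^*)$ are positive definite, then (U) holds whenever the $X_i$ are small closed balls about the $x_i^*$.

We call GCD *locally convergent* if, for each neighborhood $V$ of $x^*$, every sequence started sufficiently near $x^*$ stays in $V$ and converges. For small $V$ the limit is a critical point, so it equals $x^*$ when $x^*$ is an isolated critical point. The 1986 theorem treats $p=2$ and a positive definite Hessian.

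Bezdek et al. (1987) and Bezdek and Hathaway (2003) added a linear rate and more blocks, keeping the Hessian positive definite. Singular Hessians have mostly been handled through assumptions on a whole neighborhood. These include isolation of the fixed points, Meyer (1976), and a symmetry that accounts for the kernel, Uschmajew (2012). The most widely used assumption is the Kurdyka–Łojasiewicz (KL) inequality; see Absil, Mahony and Andrews (2005), Attouch et al. (2010), Xu and Yin (2013), and Bento et al. (2026). It holds for analytic functions but can fail for $C^\infty$ functions. Smoothness and convexity alone do not ensure convergence, Bolte and Pauwels (2022).

The closest results are those of Hale and Raugel (1992) and Brunovský and Poláčik (1997) on smooth maps with one center direction. In substance, they give convergence when the kernel of the Hessian is a line and its diagonal blocks are positive definite.

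We prove two characterizations.

* Suppose the diagonal blocks are positive definite. A Taylor polynomial of order $r$ at $x^*$ guarantees local convergence for all $C^r$ objectives exactly when it satisfies the condition $(K_r)$ of Section 2 (Theorems 3.6 and 3.8). The condition permits kernels of any dimension, non-isolated minimizers, and failure of the KL inequality at $x^*$.
* With no assumption on the diagonal blocks, a Hessian $H$ guarantees local convergence exactly when $\dim\ker H\le1$, or $p=2$ and one block is scalar (Theorem 3.9).

Section 2 states the condition and gives examples. The theorems are proved in Section 3, and Section 4 comments on their scope.

## 2. The Taylor condition and examples of singular minimizers

From now on $x^*=0$. Fix an integer $r\ge2$. Let $\mathcal P_r$ be the space of polynomials on $R^N$ of degree at most $r$ without constant term, normed by the largest absolute coefficient. For $F\in C^r$, let $P_x\in\mathcal P_r$ be the Taylor polynomial of $h\mapsto F(x+h)-F(x)$.

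A *surface* means a two-dimensional $C^\infty$ submanifold. Consider the $C^\infty$ functions $g$, with $g(0)=0$, whose gradient vanishes on some surface through $0$. Let $\Sigma_r\subset\mathcal P_r$ be the closure of the set of their Taylor polynomials at $0$. It is invariant under the scalings $Q(h)\mapsto\rho^{-r}Q(\rho h)$, $\rho>0$.

Put $w=P_0$, and for $x\ne0$ put

$$w_x(h)=|x|^{-r}\big(w(x+|x|h)-w(x)\big).$$

Our condition is

$$\liminf_{x\to0}\ \operatorname{dist}(w_x,\Sigma_r)>0. \tag{$K_r$}$$

It involves only the derivatives of $F$ at $0$ up to order $r$. For $F\in C^\infty$, we say that $(K_\infty)$ holds if $(K_r)$ holds for some finite $r$. Since $D^k(F-w)(x)=o(|x|^{r-k})$ for $1\le k\le r$,

$$|x|^{-r}P_x(|x|\,\cdot)-w_x\to0\quad\text{in }\mathcal P_r\text{ as }x\to0. \tag{2.1}$$

PROPOSITION 2.1. *Each of the following implies $(K_r)$.*

(a) *$|\nabla w(x)|\ge c|x|^{r-1}$ near $0$, for some $c>0$.*

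(b) *$w\notin\Sigma_r$.*

(c) *For some linear form $t$, the ideal generated by $\partial_1w,\dots,\partial_Nw,t$ has codimension less than $r$ in the algebra of polynomials modulo terms of degree at least $r$.*

*Moreover, $(K_2)$ holds if and only if $\dim\ker\nabla^2F(0)\le1$.*

Proof. (a) The linear part of $w_x$ is given by $|x|^{1-r}\nabla w(x)$, and members of $\Sigma_r$ have no linear part.

(b) For $|x|\le1$, undoing the scaling does not increase coefficients. If $(K_r)$ fails, the polynomials $w(x+\cdot)-w(x)$ therefore approach $\Sigma_r$ along some sequence $x\to0$. Hence $w\in\Sigma_r$.

(c) Let $d(Q)$ be the codimension obtained with $Q$ in place of $w$. The set $\{d\ge r\}$ is closed, by semicontinuity of rank. Let $Q$ be the Taylor polynomial of a function that is critical on a surface parametrized by an immersion $\phi$, with $\phi(0)=0$. Substitution of $\phi$ maps the truncated algebra onto the corresponding algebra in two variables, and it annihilates each $\partial_iQ$. In that algebra, multiplication by $t\circ\phi$ annihilates the $r$ monomials of degree $r-1$, so its range has codimension at least $r$. Thus $d(Q)\ge r$. It follows that $d\ge r$ on $\Sigma_r$, so (c) implies (b).

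Finally, the Hessian of any member of $\Sigma_2$ has a kernel of dimension at least two. So (b) applies when $\dim\ker\nabla^2F(0)\le1$. Otherwise $w_x=w\in\Sigma_2$ for all nonzero $x$ in the kernel. ∎

Inequality (a) is the classical condition of Kuiper and of Kuo (1969) for a Taylor polynomial to determine a $C^r$ function up to a homeomorphism. Its necessity for that purpose is due to Bochnak and Łojasiewicz (1971). Their theory is the model for ours. However, (a) forces the critical point to be isolated, and $(K_r)$ does not.

Singular Hessians already occur in mixture decomposition. Fit an equal mixture of $N(\theta,I)$ and $N(-\theta,I)$ to the data $\sqrt n\,e_1,\dots,\sqrt n\,e_n$ in $R^n$. Write the memberships as $(1\pm z_k)/2$, and put $Y=\sqrt n\,\theta$. The EM objective (2.8) of Bezdek et al. (1986) becomes, up to a constant,

$$\tfrac12|Y-Z|^2+\tfrac1{12}\sum_{k=1}^nz_k^4+O(|Z|^6).$$

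The kernel has dimension $n$, and (a) holds with $r=4$. This objective is analytic, so the KL theory covers it too.

For an example outside that theory, take $n\ge2$ and

$$F(Y,Z)=|Y-Z|^2+z_1^4+\dots+z_{n-1}^4+f(Y,Z), \tag{2.2}$$

where $f\ge0$ is any $C^\infty$ function vanishing to infinite order at $0$. With $t=z_n$, the codimension in (c) is at most $3^{n-1}$. So $(K_r)$ holds for $r>3^{n-1}$, and Theorem 3.6 gives local convergence for every such $f$.

For instance, let $f$ depend only on $z_n$, vanish on infinitely many disjoint intervals accumulating at $0$, and be positive between them. Then $F$ is not convex near $0$, and its minimizers do not form a manifold. The KL inequality fails at $0$, because critical points with positive values accumulate there.

The order $r$ matters. Take $n=3$ and $f=0$ in (2.2), so that $(K_{10})$ holds. For $r=4$ and $x\neq0$ on the line of minimizers, $w_x$ is the limit as $\varepsilon\to0$ of the fourth-order Taylor polynomials of

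$$|x|^{-2}|Y-Z|^2+\Big(\varepsilon z_1+z_2^2+\frac{z_1^3}{2\varepsilon}\Big)^2.$$

Each of these functions is critical on a surface through $0$. Hence $(K_4)$ fails.

## 3. Convergence results and their converses

Besides the Tarski–Seidenberg theorem, we use the following known facts. Parts (a) and (b) are in Bochnak, Coste and Roy (1998). Part (c) is due to Bochnak and Łojasiewicz (1971); see also Kurdyka, Mostowski and Parusiński (2000, Lemma 4.3).

THEOREM 3.1. (a) *A semialgebraic set $S$ is a finite union of connected $C^\infty$ submanifolds.*

(b) *Each point of its closure is $\gamma(0)$ for an analytic curve with $\gamma(s)\in S$ for small $s>0$.*

(c) *If $P$ is a polynomial and $P(0)=0$, then $|P(h)|\le C|h||\nabla P(h)|$ near $0$.*

Assumption (U) makes each $T_i$ continuous near $0$. Indeed, if $x^j\to x$, any cluster point of $T_ix^j$ is at least as good as $T_ix$ in the block problem at $x$, and so equals $T_ix$. Uniqueness also gives $F(Tx)<F(x)$ unless $Tx=x$. Near $0$, a fixed point of $T$ is fixed by every $T_i$ and is critical for $F$.

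A *continuum* will mean a compact connected set with more than one point. By the boundary bumping theorem, every nonempty relatively open subset of a continuum contains continua of arbitrarily small diameter.

Call a fixed point $y$ a *trap* if for every $\varepsilon>0$ there is a $\delta>0$ with this property: a GCD sequence started within $\delta$ of $y$ stays within $\varepsilon$ of $y$ for as long as its values are at least $F(y)$.

LEMMA 3.2. *Suppose that, near $0$, every continuum of fixed points on which $F$ is constant contains a trap. Then GCD is locally convergent.*

Proof. Let $B$ be a closed ball about $0$ of any sufficiently small radius $\rho$. Then $T$ is continuous on $B$, and $F\ge F(0)$ on $B\cup T(B)$. By compactness, $|Tx-x|$ is uniformly small on $B$ when $F(x)-F(Tx)$ is small.

Suppose there are GCD sequences that leave $B$ and whose initial points tend to $0$. Let $\Omega_j$ consist of the terms of the $j$th sequence before its first exit from the ball of radius $\rho/2$. The steps from these terms tend to zero uniformly as $j\to\infty$. A subsequence of the $\Omega_j$ therefore converges in the Hausdorff metric to a continuum on which $F=F(0)$. Its points are fixed, so it contains a trap $y$, and $|y|\le\rho/2$.

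The chosen sequences pass arbitrarily near $y$. Their values are at least $F(y)$ up to and including the first term outside $B$. This contradicts the trap property with $\varepsilon=\rho/4$. Thus all sequences started near $0$ remain in $B$.

Along such a sequence the values decrease to a limit and the steps tend to zero. As in Meyer (1976), the cluster set is connected and consists of fixed points with that limiting value. If it had more than one point, it would contain a trap, and the sequence would converge to that trap. So it is a single point. ∎

The *sweep* from $x$ is the polygon with vertices $x,T_1x,T_2T_1x,\dots,Tx$. Suppose it lies in a compact convex subset of $X$ on which $F$ is $C^2$ with positive definite diagonal Hessian blocks. On each side, $F$ is strongly convex and least at the far end, and the sides are mutually orthogonal. Hence $F$ strictly decreases along the sweep, and

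$$|x'-x|^2\le C\big(F(x)-F(x')\big)\quad\text{for every }x'\text{ on the sweep.} \tag{3.1a}$$

If the vertices are interior to $X$, the $i$th block of $\nabla F$ vanishes at the end of the $i$th side. Therefore

$$|\nabla F(x)|+|\nabla F(Tx)|\le C|Tx-x|. \tag{3.1b}$$

Recall that the *KL inequality* holds at $y$ if

$$\varphi'(F(x)-F(y))\,|\nabla F(x)|\ge1$$

for all $x$ near $y$ with $F(x)>F(y)$. Here $\varphi$ is continuous and concave on some $[0,\eta)$, is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and has $\varphi(0)=0$. The next lemma is the standard argument of Łojasiewicz, as in Absil et al. (2005) and Attouch et al. (2010).

LEMMA 3.3. *Let $y$ be a fixed point near $0$ at which the diagonal Hessian blocks are positive definite and the KL inequality holds. Then $y$ is a trap.*

Proof. Let $x$ be near $y$, with $F(Tx)\ge F(y)$. If $Tx\ne x$, concavity and (3.1) give

$$\varphi(F(x)-F(y))-\varphi(F(Tx)-F(y))\ge\frac{F(x)-F(Tx)}{|\nabla F(x)|}\ge C^{-2}|Tx-x|.$$

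By summation and induction, a sequence started at $x^0$ near $y$ travels at most $C^2\varphi(F(x^0)-F(y))$ while its values are at least $F(y)$. This bound tends to zero as $x^0\to y$. ∎

We therefore need the KL inequality at only one point of each continuum. The next two lemmas produce such a point.

For $P\in\mathcal P_r$, let $\Gamma(P)$ be the set of limits of $h_j/|h_j|$ over all sequences $0\ne h_j\to0$ with $\nabla P(h_j)=o(|h_j|^{r-1})$.

LEMMA 3.4. *If $P\notin\Sigma_r$, then $\Gamma(P)$ is finite.*

Proof. Suppose $\Gamma(P)$ is infinite. It is semialgebraic, hence uncountable. For $e\in\Gamma(P)$, apply Theorem 3.1(b) at $(0,e,0)$ to

$$\{(h,h/|h|,\eta):h\ne0,\ |\nabla P(h)|\le\eta|h|^{r-1}\}.$$

After rescaling the parameter, we obtain an integer $q\ge1$ and an analytic curve with

$$\gamma(s)=s^q(e+O(s)),\qquad\nabla P(\gamma(s))=O(s^{q(r-1)+1}). \tag{3.2}$$

Truncating $\gamma$ at degree $qr$ preserves (3.2).

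For fixed $q$, the polynomial curves of degree at most $qr$ that satisfy (3.2) for some unit vector $e$ form a semialgebraic set. For some $q$, their leading coefficient $e$ takes infinitely many values. By Theorem 3.1(a), there is a smooth one-parameter family $\gamma_\sigma$ of these curves whose leading coefficient satisfies $e'(0)\ne0$.

For $\xi=(\sigma,\lambda)$ near $\xi_0=(0,1)$, put

$$\psi_s(\xi)=s^{-q}\gamma_\sigma(\lambda s),\qquad V_s(\xi)=s^{-q(r-1)}\nabla P(\gamma_\sigma(\lambda s)).$$

Both extend smoothly in $(s,\xi)$ to $s=0$, with $\psi_0(\xi)=\lambda^qe(\sigma)$ and $V_0=0$. Since $e'(0)\perp e(0)$, the map $\psi_0$ is an immersion at $\xi_0$. For $s>0$, the polynomial $P^s(h)=s^{-qr}P(s^qh)$ satisfies $\nabla P^s\circ\psi_s=V_s$.

Let $u$ range over the orthogonal complement of the range of $D\psi_0(\xi_0)$. For small $s\ge0$, the maps $(\xi,u)\mapsto\psi_s(\xi)+u$ are local diffeomorphisms at $(\xi_0,0)$, and they depend smoothly on $s$. For $s>0$ define

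$$R_s(\psi_s(\xi)+u)=P^s(\psi_s(\xi))+\langle V_s(\xi),u\rangle. \tag{3.3}$$

Then $P^s-R_s=O(|u|^2)$, so this difference is critical on the surface $u=0$.

The derivative of the first term on the right of (3.3) is $V_s^TD\psi_s$, and $V_s\to0$ with all its derivatives. Hence every derivative of $R_s$ of positive order at $\psi_s(\xi_0)$ tends to zero as $s\to0$.

It follows that $P(h)-s^{qr}R_s(s^{-q}h)$ is critical on a surface through $\gamma_0(s)$. At that point, the $k$th derivatives of its second term are $o(s^{q(r-k)})$ for $1\le k\le r$. Since $\gamma_0(s)\to0$, its Taylor polynomials there, without constant terms, converge to $P$. Thus $P\in\Sigma_r$. ∎

LEMMA 3.5. *Let $F$ be $C^r$ near a continuum $\Omega$ of critical points on which $F$ is constant. If $P_x\notin\Sigma_r$ for all $x\in\Omega$, then the KL inequality holds at some point of $\Omega$.*

Proof. Fix $x\in\Omega$. By Lemma 3.4, some linear hyperplane $L$ with a rational normal misses $\Gamma(P_x)$. Then $|\nabla P_x(h)|\ge c|h|^{r-1}$ for small $h\in L$. For such $h$, Taylor's theorem and Theorem 3.1(c) give $|\nabla F(x+h)|\ge\frac12|\nabla P_x(h)|$ and

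$$|F(x+h)-F(x)|\le|P_x(h)|+|h|^r\le C|h||\nabla P_x(h)|\le C'|\nabla P_x(h)|^{r/(r-1)}.$$

So for all large integers $j$,

$$|h|^{r-1}+|F(x+h)-F(x)|^{1-1/r}\le j|\nabla F(x+h)|\qquad(h\in L,\ |h|\le1/j). \tag{3.4}$$

Consider only $j$ so large that $F$ is $C^r$ on the $2/j$-neighborhood of $\Omega$. For each pair $(L,j)$, the points $x\in\Omega$ satisfying (3.4) form a closed set, and these countably many sets cover $\Omega$. By Baire's theorem, one of them has nonempty interior in $\Omega$. It contains a continuum $\Omega'$ of diameter less than $1/j$.

Let $t$ be a linear form with kernel $L$. Two distinct points of $\Omega'$ cannot differ by a vector of $L$, because the right side of (3.4) would vanish. Hence $t$ maps $\Omega'$ homeomorphically onto a nondegenerate interval. Choose $y\in\Omega'$ over an interior point of this interval.

Every $z$ near $y$ can now be written as $x+h$, with $x\in\Omega'$ and $h\in L$ small. Since $F(x)=F(y)$, (3.4) gives

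$$|F(z)-F(y)|^{1-1/r}\le j|\nabla F(z)|.$$

This is the KL inequality with $\varphi(s)=jr\,s^{1/r}$. ∎

THEOREM 3.6. *Assume (U). Let $F$ be $C^r$ near the local minimizer $0$, where $2\le r<\infty$, and let the diagonal blocks of $\nabla^2F(0)$ be positive definite. If $(K_r)$ holds, then GCD is locally convergent.*

*More generally, let $E$ be the set of critical points $x$ at which $P_x\in\Sigma_r$ and the KL inequality fails. In place of $(K_r)$, it suffices that $E$ contain no continuum in some neighborhood of $0$.*

Proof. Under $(K_r)$, relation (2.1) and scale invariance give $P_x\notin\Sigma_r$ for small $x\ne0$. So it is enough to prove the second statement.

Let $\Omega$ be a continuum of fixed points near $0$ on which $F$ is constant, and choose $y\in\Omega\setminus E$. If the KL inequality fails at $y$, then $P_y\notin\Sigma_r$. Since $\Sigma_r$ is closed, Lemma 3.5 then applies to a small continuum in $\Omega$ near $y$. In either case the KL inequality holds at some point of $\Omega$. That point is a trap by Lemma 3.3, and Lemma 3.2 applies. ∎

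For the converse, we turn a surface of critical points into a nonconvergent sequence. The perturbation is a relative of the "Mexican hat" examples for gradient methods; see Absil et al. (2005). The sequence is found by the retraction argument of Ważewski (1947).

LEMMA 3.7. *Let $g$ be $C^\infty$ near $y$ and critical on a surface through $y$, with positive definite diagonal Hessian blocks at $y$. Let $X'$ be a sufficiently small product of closed balls about $y$, and let $m\ge2$. There is a $C^\infty$ function $f$, supported in the interior of $X'$ and arbitrarily small in $C^m$, such that GCD for $G=g+f$ on $X'$ has a nonconvergent sequence whose sweeps lie in the interior of $X'$.*

Proof. We may assume $g(y)=0$. All perturbations below are small enough to keep the diagonal blocks positive definite on $X'$.

*Construction.* Choose local coordinates $(a,b,u)$ at $y$ in which the surface is $u=0$. Adding a small multiple of $|u|^2$ times a cutoff makes the Hessian in $u$ nonsingular at $y$. By the Morse lemma with parameters and a rescaling, we may then assume that

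$$g=\kappa(|u_+|^2-|u_-|^2),\qquad u=(u_+,u_-),\quad\kappa>0,$$

near a box $B=\{|a|\le2,\ |b|\le6,\ |u|\le2\}$ interior to $X'$. The variable $u_-$ may be absent. These coordinates serve only for estimates; GCD still uses the original blocks.

For $a>0$, put $v=b-3\sin(\log a)$ and $\omega(a)=\eta e^{-1/a}$. The function $\omega(a)(1-v^2)$, extended by zero to $a\le0$, is $C^\infty$. Using a cutoff and a small $\eta>0$, arrange that near $B$

$$G=\kappa(|u_+|^2-|u_-|^2)+\omega(a)(1-v^2). \tag{3.5}$$

Every critical point in $B$ has $u=0$. It also has $a\le0$, because for $a>0$ the derivatives $\omega'(a)(1-v^2)$ and $-2\omega(a)v$ in the coordinates $(a,v)$ cannot both vanish.

*An invariant region.* We shall choose $A$ large, then $\alpha<1$ small, and then $a_0<\alpha$ small. The constants $c$ and $C$ do not depend on these choices. Define

$$\mathcal R=\{0<a\le\alpha,\ \ |u|\le1,\ \ 0\le G\le\min(a,a_0)^4,\ \ |v|+A\sqrt G/a\le2\}.$$

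On $\mathcal R$ we have $|b|\le5$, so $\mathcal R$ keeps a fixed distance from the boundary of $B$.

Let $x\in\mathcal R$, and let $x'$ be a point of its sweep with $G(x')\ge0$. Primes will denote values at $x'$. By (3.1a), $|x'-x|\le C\sqrt G\le Ca^2$. For small $\alpha$, this gives $x'\in B$, $a'>0$, and

$$|a'/a-1|\le Ca,\qquad|v'-v|\le C\sqrt G/a. \tag{3.6}$$

We claim that $Tx\in\mathcal R$ whenever $G(Tx)\ge0$. Take $x'=Tx$. By (3.1) and (3.5), $G-G'\ge c\kappa|u|^2$ for some $c\in(0,1)$. Hence

$$G'\le(1-c)G+c\,\omega(a)(1-v^2). \tag{3.7}$$

For small $\alpha$ we have $\omega(a)\le a^4/2$, so $G'\le(1-c/2)a^4\le a'^4$. Also $G'\le G\le a_0^4$.

Put $A=4C/c$, with $C$ from (3.6). If $|v|\ge1$, then (3.7) gives $G'\le(1-c)G$. For small $\alpha$ it follows that $\sqrt{G'}/a'\le(1-c/4)\sqrt G/a$, and therefore

$$|v'|+A\sqrt{G'}/a'\le|v|+A\sqrt G/a\le2.$$

If $|v|<1$, the left side is at most $1+Ca+Aa'$, which is at most $2$ for small $\alpha$.

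Finally, (3.1) gives $|\nabla G(x')|\le Ca_0^2$. The compact part of $B$ where $a\ge\alpha$ or $|u|\ge1$ has no critical point. So for small $a_0$ we have $a'<\alpha$ and $|u'|<1$. This proves the claim.

*A sequence that stays in the region.* Consider the disk

$$D=\{a=a_0,\ u_+=0,\ v^2+|u_-|^2\le1\}.$$

For small $a_0$, its points with $G\ge0$ belong to $\mathcal R$. On its boundary, $G=(\omega(a_0)-\kappa)|u_-|^2\le0$.

Suppose every sequence from $D$ reaches a negative value. The function $G$ strictly decreases along the path formed by the successive sweeps from $x\in D$. So there is a unique point $\pi(x)$ on this path at which $G=\min(G(x),0)$.

The map $\pi$ is continuous. Indeed, a fixed number of sweeps reaches a negative value from all initial points near $x$, and those sweeps depend continuously on the initial point. If $x^j\to x$, any cluster point of $\pi(x^j)$ therefore lies on the path from $x$ and has the value defining $\pi(x)$.

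By the claim and the estimates preceding it, $\pi(x)$ lies in $B\cap\{a>0\}$. Also $\pi$ fixes the boundary of $D$. The $(v,u_-)$ coordinates of $\pi$ thus define a continuous map on a unit ball that is the identity on its boundary. By Brouwer's theorem this map has a zero. At that zero, (3.5) gives $G(\pi(x))>0$, a contradiction.

Hence some sequence stays in $\mathcal R$ forever. By (3.1) its gradients tend to zero, so its coordinates satisfy $a_k\to0$. By (3.6), the increments of $\log a_k$ tend to zero. Thus $3\sin(\log a_k)$ has both $3$ and $-3$ as cluster values. Since $|v_k|\le2$, we obtain $\limsup b_k\ge1$ and $\liminf b_k\le-1$. ∎

THEOREM 3.8. *Let $F$ be $C^r$ near the local minimizer $0$, where $2\le r\le\infty$, and let the diagonal blocks of $\nabla^2F(0)$ be positive definite. Let $X$ be a sufficiently small product of closed balls about $0$. If $(K_r)$ fails, there is a $C^r$ function $G\ge F$ with the same value and derivatives up to order $r$ at $0$, such that $G$ satisfies (U) and every neighborhood of $0$ contains a nonconvergent GCD sequence for $G$.*

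Proof. First let $r$ be finite. Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and supported in $|h|<1/2$. Let $\varepsilon>0$ be small.

By (2.1) and the failure of $(K_r)$, there are a point $x$ with $0<\rho=|x|<\varepsilon$ and a $C^\infty$ function $g$, critical on a surface through $0$ and with $g(0)=0$, whose Taylor polynomial $Q$ satisfies

$$\|\rho^{-r}(Q-P_x)(\rho\,\cdot)\|<\varepsilon.$$

Put

$$f_1(x+h)=\chi(h/\rho)\big(Q(h)-P_x(h)+C\varepsilon\rho^r\big),$$

where $C=C(N,r)$ makes the second factor positive for $|h|\le\rho$. Then $f_1\ge0$, $f_1(x)>0$, and $\|f_1\|_{C^r}=O(\varepsilon)$. The function $F_1=F+f_1$ has Taylor polynomial $Q$ at $x$. Next put

$$f_2(x+h)=\chi(h/\delta)\big(F_1(x)+g(h)-F_1(x+h)\big).$$

The second factor vanishes at $h=0$ with all derivatives up to order $r$. Hence $\|f_2\|_{C^r}\to0$ as $\delta\to0$.

Near $x$, the function $F_1+f_2$ is a translate of $g$ plus a constant, and its diagonal Hessian blocks are positive definite. Lemma 3.7 supplies a further perturbation $f_3$. Take the norms and supports of $f_2$ and $f_3$ small. Then $f=f_1+f_2+f_3$ is nonnegative, is supported in the ball of radius $\rho/2$ about $x$, and has $C^r$ norm $O(\varepsilon)$. That ball contains a nonconvergent sequence for $F+f$, in which each block step ends at a zero of the corresponding block gradient.

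Repeat the construction on disjoint balls tending to $0$, with norms having a small sum, and put $G=F+\sum_jf^{(j)}$. The series converges in $C^r$, and each term vanishes near $0$. So the value and derivatives at $0$ are unchanged. Also $G$ is strictly convex in each block on $X$. Thus (U) holds, and the constructed sequences are GCD sequences for $G$ on $X$.

If $r=\infty$, every finite-order condition fails. Use order $j+1$ at stage $j$, making $\|f^{(j)}\|_{C^{j+1}}$ at most a small multiple of $2^{-j}$. Each term is now $C^\infty$, and the series converges in every $C^m$. ∎

We finally drop the assumption on the diagonal blocks. This gives the best form of the 1986 theorem that uses only the Hessian.

THEOREM 3.9. *Fix the block sizes and a positive semidefinite $N\times N$ matrix $H$. The following are equivalent.*

(a) *GCD is locally convergent whenever $F$ is $C^2$ near a local minimizer with Hessian $H$ and (U) holds.*

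(b) *The same holds for all such $F$ of class $C^\infty$.*

(c) *Either $\dim\ker H\le1$, or $p=2$ and $\min(n_1,n_2)=1$.*

Proof. Clearly (a) implies (b).

Assume (c), and let $\Omega$ be a continuum of fixed points near $0$ on which $F$ is constant. By Lemma 3.2, (a) will follow if $\Omega$ contains a trap.

Suppose first that $p=2$ and one block is scalar. By uniqueness, a fixed point is determined by this scalar coordinate. The scalar coordinates of $\Omega$ therefore fill a nondegenerate interval. Choose $y\in\Omega$ over an interior point. For $x$ near $y$, the scalar coordinate of $T_1x$ lies in that interval, and uniqueness gives $Tx\in\Omega$. So $Tx$ is a fixed point near $y$, and $y$ is a trap.

Suppose next that $\dim\ker H\le1$. Choose a linear hyperplane $L$ on which $H$ is positive definite. By the implicit function theorem, the points near $0$ where $\nabla F\perp L$ form a $C^1$ curve transverse to $L$. Thus $\Omega$ is an arc of this curve.

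Differentiating $\nabla F=0$ along $\Omega$ shows that its unit tangent $\tau(x)$ lies in the kernel of $\nabla^2F(x)$. This Hessian is positive definite on $L$, so it is positive semidefinite with kernel spanned by $\tau(x)$. Its $i$th diagonal block is therefore singular exactly when $\tau(x)$ lies in the $i$th block subspace.

If some diagonal block were singular at every point of $\Omega$, the index $i$ would be constant by connectedness. Then distinct fixed points would differ only in block $i$, contrary to (U). So all diagonal blocks are positive definite on some subarc. There $P_x\notin\Sigma_2$, and Lemmas 3.5 and 3.3 give a trap. This proves (a).

Now suppose (c) fails. Then $\operatorname{rank}H\le N-2$, and $n_i\le N-2$ for every $i$. Write $H=A^TA$, where $A=(A_1,\dots,A_p)$ has $N-2$ rows. Let $\Pi_i$ be the orthogonal projection onto $(\ker A_i)^\perp$. Since $n_i\le N-2$, we can redefine $A_i$ on its kernel to obtain an injective matrix $M_i$ with $M_i\Pi_i=A_i$. Put $M=(M_1,\dots,M_p)$.

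The function $F_0(x)=\frac12|Mx|^2$ has positive definite diagonal Hessian blocks and is critical on a plane. It fails every $(K_r)$, since $w_x=|x|^{2-r}F_0\in\Sigma_r$ for nonzero $x\in\ker M$. Let $G$ and $X$ be given by Theorem 3.8 for $F_0$, with $r=\infty$. Define

$$\Phi_i(x_i)=\Pi_ix_i+|x_i-\Pi_ix_i|^2(x_i-\Pi_ix_i).$$

This is a polynomial homeomorphism of $R^{n_i}$ with derivative $\Pi_i$ at $0$. Put $\Phi=(\Phi_1,\dots,\Phi_p)$, and let $F=G\circ\Phi$ on the product $\Phi^{-1}(X)$.

Then $F$ is $C^\infty$ and has a minimum at $0$, with Hessian $A^TA=H$. Since $\Phi$ acts block by block, it conjugates the maps $T_i$ of $F$ to those of $G$. Hence $F$ satisfies (U) and has nonconvergent GCD sequences in every neighborhood of $0$. So (b) fails. ∎

## 4. Concluding remarks

For finite $r$, condition $(K_r)$ is a semialgebraic condition on the derivatives at the minimizer. Indeed, $\Sigma_r$ is the closure of the set of $Q$ for which $\nabla Q(\phi(\xi))=O(|\xi|^r)$ for some polynomial map $\phi:R^2\to R^N$ of degree less than $r$, with $\phi(0)=0$ and $D\phi(0)$ injective. One inclusion follows by truncation, and the other by subtracting a correction of the form (3.3). Proposition 2.1(c) gives a sufficient test that needs only the rank of one matrix.

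The theorems give no rate, and they do not assert that the limit is a minimizer. Failure of $(K_r)$ does not mean that GCD fails for the given objective. It means that the derivatives at the minimizer up to order $r$ cannot certify convergence, so that further information, such as analyticity, is required. The characterization for $r\ge3$ with singular diagonal blocks is not settled here.
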